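# THE STATISTICAL PRICE OF EXACT MARGINAL PENALTIES: WHEN IS THE WASSERSTEIN AUTOENCODER MINIMAX OPTIMAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein autoencoder (WAE) replaces a marginal constraint of optimal transport (OT) by a penalty, which is called exact if it leaves the OT cost unchanged. Exactness guarantees that a $d$-dimensional generative model is learned at the rate $n^{-1/d}$. We show that it also rules out any faster worst-case rate, and that an inexact penalty is optimal. Let the data be generated by an $\alpha$-Hölder immersion of the $d$-torus, with $\alpha>1$, $d\ge3$, and arbitrary self-intersections. Under every exact penalty and every power cost, the worst-case 1-Wasserstein risk is $\Theta(n^{-1/d})$, even for a smooth one-parameter decoder class. The lower bound comes from an obstruction valid for all penalties: on a hard instance, the WAE must miss either the data distribution or the prior. In contrast, squared maximum mean discrepancy with an explicit kernel attains the minimax rate $n^{-\alpha/(2\alpha+d-2)}$, with no logarithmic factor, critic, or reach assumption. The proof constructs test functions that capture the Wasserstein distance and are smooth on all sheets of the support at once, however closely the sheets approach each other.

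## 1 INTRODUCTION

A generative model should approximate the data distribution better than its training sample does. In intrinsic dimension $d\ge3$, the empirical measure $\hat P_X^n$ of $n$ observations is at Wasserstein distance of order $n^{-1/d}$ from $P_X$. A guarantee of that order is therefore also met by resampling the training set. Smooth models admit faster rates, and we ask which Wasserstein autoencoders (WAEs; Tolstikhin et al., 2018) achieve them.

Let $g:\mathcal Z\to\mathbb R^m$ be a decoder and $P_Z$ a prior. Write $\mathcal Q^*$ for the set of all encoders, that is, conditional distributions $Q_{Z|X}$. An encoder has aggregate posterior $Q_Z=\frac1n\sum_iQ_{Z|X=X_i}$ and reconstruction cost $\mathcal R_n(g,Q_{Z|X})=\frac1n\sum_i\mathbb E_{Z\sim Q_{Z|X=X_i}}|X_i-g(Z)|^p$, where $p\ge1$. By Tolstikhin et al. (2018, Theorem 1),

$$W_p^p(\hat P_X^n,g_\sharp P_Z)=\min\{\mathcal R_n(g,Q_{Z|X}):Q_Z=P_Z\}.\tag{O}$$

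The WAE drops the constraint and minimizes, over decoders and encoders,

$$L_n(g,Q_{Z|X})=\mathcal R_n(g,Q_{Z|X})+\lambda D(Q_Z,P_Z).\tag{P}$$

Anonymous (2027) studies when minimizing (P) over encoders returns (O). Total variation (TV), $W_1$, and square roots of the usual $f$-divergences are *exact* in this sense above a finite $\lambda$. The smooth $f$-divergences themselves and squared maximum mean discrepancy (MMD) are inexact. For exact penalties, that work derives the estimation rate $n^{-1/s}$ for every $s>d$. This suggests that inexactness is a bias to be removed.

We show that for learning the decoder the comparison goes the other way (Table 1). Suppose that two sheets of the support are closer to each other than the spacing between observations. An encoder that matches the prior must spread each observation over both sheets, and the decoder then lowers the reconstruction cost by merging them. This causes an error of order $n^{-1/d}$ at every level of smoothness.

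**Table 1:** Worst-case $W_1$ risk over $\alpha$-Hölder immersions, for any $p\ge1$. Decoders range over a Hölder ball, and $f$ satisfies a generalized Pinsker inequality.

| Marginal penalty | Exact? | Risk | Result |
|---|---|---|---|
| Any exact penalty, such as $W_1$, TV, $\sqrt{D_f}$ | Yes | $\Theta(n^{-1/d})$ | Corollary 4.5 |
| $D_f$, with fixed or growing $\lambda$ | No | $\Omega(n^{-1/d})$ | Corollary 4.5 |
| $\mathrm{MMD}^2$ with the kernel (3) | No | $\Theta(n^{-\alpha/(2\alpha+d-2)})$ | Theorem 4.1 |
| Best possible estimator | n/a | $\Theta(n^{-\alpha/(2\alpha+d-2)})$ | Proposition 4.2 |

A kernel penalty avoids the merging because it enforces the prior only above a chosen scale, while the smoothness of the decoder controls the finer scales. The difficulty is to prove this when sheets cross or touch, since a Kantorovich potential is then far from smooth. Section 3 resolves it with a deterministic error bound, and Section 4 proves both sides of the table.

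## 2 BACKGROUND AND RELATED WORK

**Transport and divergences.** We use the duality $W_1(P,Q)=\sup\int f\,d(P-Q)$ over 1-Lipschitz $f$ (Villani, 2009). For a bounded positive definite kernel $k$, set $\mathrm{MMD}_k^2(Q,P)=\iint k\,d(Q-P)\,d(Q-P)$. This quantity has an unbiased minibatch estimator (Gretton et al., 2012). A generalized Pinsker inequality is a bound $D_f\ge c\,\mathrm{TV}^2$, as holds for the Kullback–Leibler, Jensen–Shannon, and $\chi^2$ divergences.

**Smooth decoders.** Fix $d\ge3$, $\alpha>1$, and $B\ge1$. Unless stated otherwise, $\mathcal Z=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $P_Z$ is uniform. The $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm, of exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. Define

$$\mathcal H_B=\{g:\mathbb T^d\to\mathbb R^m:\text{each coordinate has }C^\alpha\text{ norm at most }B\},$$

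$$\mathcal I_B=\{g\in\mathcal H_B:\sigma_{\min}(\nabla g(z))\ge1/B\text{ for all }z\in\mathcal Z\},$$

where $\sigma_{\min}$ is the $d$-th singular value. Members of $\mathcal I_B$ need not be injective, and their sheets may be tangent to any order. They are bi-Lipschitz on balls of a fixed radius, so

$$g_\sharp P_Z(\{y:|y-x|\le s\})\le Cs^d\qquad\text{for all }g\in\mathcal I_B,\ x\in\mathbb R^m,\ s>0.\tag{1}$$

Constants $c,C>0$ may depend on $d,m,\alpha,B,p$, and estimators are assumed measurable. We also use the matching estimate for the empirical measure of $n$ uniform points, valid for $d\ge3$ and every $p\ge1$ (see Goldman & Trevisan, 2021):

$$\mathbb E\,W_p^p(\hat P_Z^n,P_Z)\le Cn^{-p/d}.\tag{2}$$

**Related work.** The WAE analyses of Chakrabarty & Das (2021), Chakraborty & Bartlett (2024), and Anonymous (2027) give generation rates no faster than $n^{-1/d}$. The faster rate in Table 1 is known from smooth density estimation (Niles-Weed & Berthet, 2022) and from estimation on embedded manifolds (Divol, 2022; Tang & Yang, 2023a). Tang & Yang (2023b) attain it on embedded manifolds with a mixture of autoencoders that uses smooth encoders and a smoothed aggregate posterior. They also caution that the unsmoothed aggregate may be statistically deficient. Tian & Shen (2026) attain it by score matching over a regular transport class. Martinez et al. (2026) study likelihood and diffusion estimators on stratified supports.

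The closest work is Stéphanovitch et al. (2024), whose torus model we adopt. Their generative adversarial network (GAN) is minimax up to logarithms for all Hölder generators, but with a discriminator class that they describe as not computable in practice. Their tractable discriminators require an embedding with reach bounded below, as does the interpolation inequality of Stéphanovitch (2024). We take from these two papers the idea of upgrading a weak discrepancy to $W_1$ through regularity. Our error bound does so in the latent space, where no reach assumption is needed.

## 3 AN ERROR BOUND FOR AN INEXACT MARGINAL PENALTY

The results of this section are deterministic. Proofs are in Appendix A.

### 3.1 The Kernel

Let $|z-z'|_1$ be the $\ell^1$ distance on the torus. For $h\in(0,1]$, define

$$k_h(z,z')=(h+|z-z'|_1)^{2-d},\qquad M_h(Q)=\mathrm{MMD}_{k_h}(Q,P_Z).\tag{3}$$

This is a softened Coulomb kernel. Related kernels were proposed for their optimization properties by Unterthiner et al. (2018) and Sansone et al. (2020). Call a map $\varphi$ *smooth at scale $h$* if $\|\nabla^j\varphi\|_\infty\le Ch^{1-j}$ for $1\le j\le d$. The penalty controls all such test functions.

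**Lemma 3.1.** *The kernel $k_h$ is positive definite. For every probability measure $Q$ and every $\varphi\in C^\infty(\mathbb T^d)$,*

$$\Big|\int\varphi\,d(Q-P_Z)\Big|\le C\big(\|\nabla\varphi\|_\infty+h^{d-1}\|\nabla^d\varphi\|_\infty\big)M_h(Q).$$

### 3.2 Potentials That Are Smooth in the Latent Space

Mollifying a Kantorovich potential in $\mathbb R^m$ loses too much. If a flat sheet is split into two copies at heights $\pm\theta$, then $W_1$ changes by $\theta$, whereas a test function with bounded second derivatives detects only $O(\theta^2)$. The two copies have distant latent codes, however, so a function that is smooth in the latent space can tell them apart. The next result extends this observation to every configuration of sheets.

**Proposition 3.2 (Smooth latent potentials).** *Let $g_0,g_1\in\mathcal I_B$ and $h\in(0,1]$. There are a $C$-Lipschitz function $F:\mathbb R^m\to\mathbb R$ and functions $\varphi_0,\varphi_1\in C^\infty(\mathbb T^d)$, smooth at scale $h$, such that $\sup_{\mathcal Z}|F\circ g_i-\varphi_i|\le Ch^\alpha$ for $i=0,1$ and*

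$$W_1(g_{0\sharp}P_Z,g_{1\sharp}P_Z)\le\int F\,d(g_{0\sharp}P_Z-g_{1\sharp}P_Z)+Ch^\alpha.$$

The proof replaces the sheets in each ball of radius $h$ by polynomial graphs and joins these graphs by a minimum spanning tree. Each edge of the tree splits the sheets into two groups. We test the mass imbalance across the split with a polynomial that vanishes wherever the two groups meet.

### 3.3 The Error Bound

**Theorem 3.3 (Error bound).** *Let $g_0\in\mathcal I_B$ and $g_1\in\mathcal H_B$. For all probability measures $Q_0,Q_1$ on $\mathcal Z$ and all $h\in(0,1]$,*

$$W_1(g_{0\sharp}P_Z,g_{1\sharp}P_Z)\le C\big\{W_1(g_{0\sharp}Q_0,g_{1\sharp}Q_1)+M_h(Q_0)+M_h(Q_1)+h^\alpha\big\}.\tag{4}$$

The triangle inequality gives (4) with $W_1(Q_i,P_Z)$ in place of $M_h(Q_i)$. For an empirical measure, $W_1(Q_i,P_Z)$ has order $n^{-1/d}$, whereas $M_h(Q_i)$ has order at most $(h^{2-d}/n)^{1/2}$. Only $g_0$ must be an immersion, so the fitted decoder needs no nondegeneracy constraint.

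## 4 LEARNING THE DECODER: A STATISTICAL DICHOTOMY

### 4.1 Minimax Optimality of Squared MMD

Set $h_n=n^{-1/(2\alpha+d-2)}$ and $r_n=h_n^\alpha=n^{-\alpha/(2\alpha+d-2)}$, so that $h_n^{2-d}/n=r_n^2$.

**Theorem 4.1 (Oracle inequality).** *Let $\mathcal G\subset\mathcal H_B$, $D=\mathrm{MMD}^2_{k_{h_n}}$, and $\lambda=r_n^{p-2}$. Suppose that $(\hat g,\hat Q_{Z|X})$ minimizes (P) over $\mathcal G\times\mathcal Q^*$ up to an additive error $r_n^p$.*

*(a) If $p\ge1$ and $P_X=g^\star_\sharp P_Z$ with $g^\star\in\mathcal G\cap\mathcal I_B$, then $\mathbb E\,W_1(P_X,\hat g_\sharp P_Z)\le Cr_n$.*

*(b) If $1\le p\le2$, then every $P_X$ with a finite $p$-th moment satisfies*

$$\mathbb E\,W_1(P_X,\hat g_\sharp P_Z)\le C\Big\{\inf_{g\in\mathcal G\cap\mathcal I_B}W_p(P_X,g_\sharp P_Z)+r_n\Big\}.$$

*(c) If $p=2$ and $P_X$ is as in (a), then any data-dependent pair $(\tilde g,\tilde Q_{Z|X})\in\mathcal H_B\times\mathcal Q^*$, minimizing or not, satisfies*

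$$\mathbb E\,W_1(P_X,\tilde g_\sharp P_Z)\le C\big\{\mathbb E\,L_n(\tilde g,\tilde Q_{Z|X})^{1/2}+r_n\big\}.$$

For the squared cost, this estimator is the original WAE-MMD with $\lambda=1$ and a different kernel. Part (c) shows that restricted encoders and incomplete optimization affect the guarantee only through the training loss.

For the lower bounds, assume that $m\ge d+3$ and that $B$ exceeds a constant depending on $d,m,\alpha$. The following standard bound shows that Theorem 4.1 is sharp.

**Proposition 4.2.** *Every estimator $\tilde P$ satisfies $\sup_{g^\star\in\mathcal I_B}\mathbb E\,W_1(g^\star_\sharp P_Z,\tilde P)\ge cr_n$.*

**Remark 4.3 (Other priors).** We prove Proposition 3.2 for any prior with a $C^{\alpha-1}$ density on $\mathbb T^d$ that vanishes outside a closed set $\mathcal Z$. Theorem 4.1 then holds for $\mathcal G\subset\mathcal I_B$, with constants depending on the prior. This covers the logit-normal prior used by Anonymous (2027), rescaled to $[0,1/2]^d$.

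### 4.2 The Price of Matching the Prior

Fix a smooth embedding $\iota:\mathbb T^d\to\mathbb R^{m-2}$, for instance an iterated torus of revolution in $\mathbb R^{d+1}$. For $\theta\in[0,1]$, define

$$g^\theta(z)=(\bar g(z),\theta\tau(z)),\qquad\bar g(z)=\iota(2z_1,z_2,\dots,z_d),\qquad\tau(z)=(\cos2\pi z_1,\sin2\pi z_1).$$

These maps lie in $\mathcal I_B$. For $\theta>0$, the map $g^\theta$ is an embedding with two sheets at distance $2\theta$. Let $\pi:\mathbb R^m\to\mathbb R^m$ set the last two coordinates to zero.

**Theorem 4.4 (Obstruction for arbitrary penalties).** *Fix $p\ge1$, $\gamma\ge1$, and $\eta\in(0,1)$. There are $\delta,c>0$ such that, for all large $n$, the following holds with probability at least $1-\eta$ under $P_X=g^\theta_\sharp P_Z$ with $\theta=\delta n^{-1/d}$.*

*Let $\mathcal G$ be any class of $\gamma$-Lipschitz decoders that contains $g^\theta$ and is closed under $g\mapsto\pi\circ g$. Let $\lambda>0$, and let $D\ge0$ be any penalty with $D(P_Z,P_Z)=0$. Every pair $(\hat g,\hat Q_{Z|X})$ that minimizes (P) over $\mathcal G\times\mathcal Q^*$ up to an additive error $cn^{-p/d}$ satisfies*

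$$W_1(P_X,\hat g_\sharp P_Z)+\min\big\{W_1(\hat Q_Z,P_Z),\ n^{-1/d}\,\mathrm{TV}(\hat Q_Z,P_Z)\big\}\ge cn^{-1/d}.\tag{5}$$

On this instance, a WAE can converge faster than the empirical measure only if its aggregate posterior stays bounded away from the prior in total variation.

**Corollary 4.5 (The rate of exact penalties).** *Let $\mathcal G=\mathcal H_B$ or $\mathcal G=\{g^\theta:\theta\in[0,1]\}$, and let $\hat g$ be a minimizing decoder for (P). If the penalty is exact for every $g\in\mathcal G$, then for all large $n$,*

$$cn^{-1/d}\le\sup_{g^\star\in\mathcal G\cap\mathcal I_B}\mathbb E\,W_1(g^\star_\sharp P_Z,\hat g_\sharp P_Z)\le Cn^{-1/d}.$$

*The lower bound also holds for $D\in\{D_f,\sqrt{D_f},\mathrm{TV}\}$ whenever $f$ satisfies a generalized Pinsker inequality and $\lambda n^{p/d}\to\infty$.*

In the one-parameter class, a single observation determines $\theta$, so the error is entirely due to the objective.

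**Remark 4.6 (A fixed distribution).** The hard instance depends on $n$, but a weaker bound holds at every $g^\star\in\mathcal I_B$. Take an exact penalty with $p=2$ and $\mathcal G=\mathcal H_B$, and let $(X,Y)$ optimally couple $\hat P^n_X$ and $\hat g_\sharp P_Z$. As in the centroid identity for quantizers (Graf & Luschgy, 2000), comparing $\hat g$ with $t\hat g$ as $t\uparrow1$ gives $\mathbb E|X|^2-\mathbb E|Y|^2\ge\mathbb E|X-Y|^2$. By (1), $W_1(\hat P_X^n,P_X)\ge cn^{-1/d}$. Averaging over the sample, the risk $\Delta$ satisfies $C\Delta\ge(cn^{-1/d}-\Delta)_+^2$, and hence $\Delta\ge c'n^{-2/d}$. This is slower than $r_n$ when $\alpha(d-4)>2(d-2)$.

**Comparison with prior work.** Corollary 4.5 shows that the exponent $1/d$ in Anonymous (2027, Section 4.2) cannot be improved for the estimator studied there, while Theorem 4.1 improves it by changing the penalty. An exact WAE is a minimum Wasserstein estimator. The corollary therefore also applies to the Wasserstein GAN with all 1-Lipschitz critics. It confirms, in the worst-case sense, the conjecture of Bernton et al. (2019) that the dimension of the observations governs the rate of such estimators.

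## 5 CONCLUSION

Recovering the empirical OT cost and learning a smooth generative model at the optimal rate are incompatible goals for the WAE. Every exact penalty has the worst-case rate of the empirical measure, whereas squared MMD with the kernel (3) is minimax optimal.

Our upper bound requires a compact latent space and an immersed target or comparator, and its constants are not dimension-free. Theorem 4.4 concerns unrestricted encoders. Gaussian priors, targets with critical points, and the convergence of training algorithms are not treated here.

## A OMITTED PROOFS

### A.1 Proof of Lemma 3.1

Since $d\ge3$,

$$k_h(z,z')=\frac1{(d-3)!}\int_0^\infty s^{d-3}e^{-sh}e^{-s|z-z'|_1}\,ds.$$

The $j$-th Fourier coefficient of $e^{-s|t|}$ on $[-1/2,1/2]$ is $2s(1-(-1)^je^{-s/2})/(s^2+4\pi^2j^2)>0$. Hence all Fourier coefficients $\hat k_h(\xi)$ are positive, and $k_h$ is positive definite.

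For $\xi\in\mathbb Z^d\setminus\{0\}$, restrict the integral to $[a,2a]$, where $a=\min\{|\xi|,1/h\}\ge1$. On this interval each of the $d$ one-dimensional coefficients is at least $ca/|\xi|^2$. Thus $\hat k_h(\xi)\ge ca^{2d-2}|\xi|^{-2d}$, and

$$1/\hat k_h(\xi)\le C(|\xi|^2+h^{2d-2}|\xi|^{2d}).$$

Since $M_h(Q)^2=\sum_{\xi\ne0}\hat k_h(\xi)\,|\widehat{(Q-P_Z)}(\xi)|^2$, the Cauchy–Schwarz inequality and Parseval's identity give the claim. □

### A.2 Test Functions on Polynomial Sheets

Write points of $\mathbb R^m$ as $(u,y)\in\mathbb R^d\times\mathbb R^{m-d}$. In this subsection, integrals and the supremum norm $\|\cdot\|$ are taken over $|u|\le2$.

**Lemma A.1.** *Let $q_1,\dots,q_N:\mathbb R^d\to\mathbb R^{m-d}$ and $b_1,\dots,b_N:\mathbb R^d\to\mathbb R$ be polynomials of degree at most $k$, with $\|q_j\|\le R$. Let $f$ be 1-Lipschitz on $\mathbb R^m$ and vanish for $|u|\ge1$. Then there is a $C$-Lipschitz function $F$, vanishing for $|u|\ge2$, such that each $F_j(u):=F(u,q_j(u))$ is smooth with derivatives up to order $d$ bounded by $C$, and*

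$$\sum_j\int F_j(u)b_j(u)\,du\ge\sum_j\int f(u,q_j(u))b_j(u)\,du.$$

*The constant $C$ depends only on $d,m,N,k,R$.*

*Proof.* Take a minimum spanning tree on $\{1,\dots,N\}$ for the weights $\|q_j-q_l\|$, rooted at $1$. For an edge $e$, let $\ell_e$ be its weight and $S_e$ the set of vertices that it separates from the root. By minimality,

$$\|q_j-q_l\|\ge\ell_e\qquad\text{for }j\in S_e,\ l\notin S_e.\tag{S1}$$

Add a formal edge $0$ with $S_0=\{1,\dots,N\}$ and $\ell_0=1$, and put $A_e=\sum_{j\in S_e}b_j$. Telescope $f(u,q_j(u))$ along the path from the root to $j$, as in the formula for $W_1$ on a tree (Evans & Matsen, 2012). The value at the root is at most $1$ in absolute value, and the increment across $e$ is at most $\ell_e$. Therefore

$$\sum_j\int f(u,q_j(u))b_j(u)\,du\le C\sum_e\ell_e\|A_e\|.\tag{S2}$$

Discard the edges with $\ell_e\|A_e\|=0$. Fix a smooth function $0\le\chi\le1$, supported in $|u|<2$ and equal to $1$ on $|u|\le1$. Define

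$$w_e(u)=\prod_{j\in S_e,\ l\notin S_e}\frac{|q_j(u)-q_l(u)|^2}{\|q_j-q_l\|^2},\qquad T_e=\ell_e\,\chi\,w_e\,\frac{A_e}{\|A_e\|},$$

with $w_0=1$. The denominators are positive by (S1). Polynomials of bounded degree and unit norm form a compact set, and a product of nonzero polynomials is nonzero. Hence the derivatives of $T_e$ up to order $d$ are bounded by $C$, and

$$\int T_eA_e=\ell_e\|A_e\|\int\chi\,w_e\,\frac{A_e^2}{\|A_e\|^2}\ge c\,\ell_e\|A_e\|.$$

Set $F_j=C_1\sum_{e:\,j\in S_e}T_e$. Then $\sum_j\int F_jb_j=C_1\sum_e\int T_eA_e$, which dominates (S2) for a large constant $C_1$.

It remains to realize the $F_j$ as traces of one Lipschitz function. Let $|u|\le2$, so that every factor of $w_e(u)$ is at most $1$. If $e$ separates $j$ from $l$, then (S1) gives

$$|T_e(u)|\le\ell_e\,\frac{|q_j(u)-q_l(u)|}{\|q_j-q_l\|}\le|q_j(u)-q_l(u)|.$$

Only such edges contribute to $F_j-F_l$, so $|F_j(u)-F_l(u)|\le C|q_j(u)-q_l(u)|$. Since $F_l$ and $q_l$ are $C$-Lipschitz on the ball, for $|u|,|u'|\le2$ we obtain

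$$|F_j(u)-F_l(u')|\le C\big(|u-u'|+|q_j(u)-q_l(u')|\big).$$

Assign the value $F_j(u)$ to $(u,q_j(u))$ and the value $0$ to all points with $|u|\ge2$. This function is well defined and $C$-Lipschitz on its domain. It extends to $\mathbb R^m$ with the same Lipschitz constant (McShane, 1934). □

### A.3 Proof of Proposition 3.2

We allow $P_Z$ to have any density $\rho\in C^{\alpha-1}(\mathbb T^d)$ that vanishes outside a closed set $\mathcal Z$. Put $\sigma=g_{0\sharp}P_Z-g_{1\sharp}P_Z$. We may assume that $h$ is below a small constant, since otherwise $F=\varphi_i=0$ works. Convolving $g_i$ at scale $h$ with a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil\alpha\rceil-1$ vanish gives $\tilde g_i$, smooth at scale $h$, with $\|\tilde g_i-g_i\|_\infty\le Ch^\alpha\le h$. By the chain rule, a composition of two maps that are smooth at scale $h$ is smooth at scale $h$.

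**Localization.** Let $f$ be a 1-Lipschitz function with $\int f\,d\sigma=W_1(g_{0\sharp}P_Z,g_{1\sharp}P_Z)$. Its mollification $f_h$ is smooth at scale $h$ and satisfies $|f-f_h|\le h$. Take a partition of unity $(\chi_x)$ indexed by a lattice of mesh $ch$, where $\chi_x$ is $C/h$-Lipschitz and supported within distance $h$ of $x$. Then

$$f=f_h+\sum_xf_x,\qquad f_x=\chi_x(f-f_h),$$

and each $f_x$ is $C$-Lipschitz. As the $g_i$ are Lipschitz, at most $Ch^{-d}$ lattice points lie within distance $h$ of their images. Only these matter. Fix one and translate it to the origin.

**Sheets.** There is a constant $\ell\in(0,1/4)$ such that $|g_i(z)-g_i(z')|\ge|z-z'|/(2B)$ whenever $z\in\mathcal Z$ and $|z-z'|\le\ell$. In each set $E_i=\{z\in\mathcal Z:|g_i(z)|\le\sqrt h\}$, choose a maximal subset with pairwise distances greater than $\ell$. List all chosen points as $z_1,\dots,z_N$, with labels $i(j)\in\{0,1\}$. Then $N\le C$, and every point of $E_i$ is within $4B\sqrt h$ of some $z_j$ with label $i$.

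There is an orthogonal projection $\Pi$ of rank $d$ with $\sigma_{\min}(\Pi\nabla g_{i(j)}(z_j))\ge c_1$ for all $j$, where $c_1>0$ is a constant. Indeed, by rotation invariance, a uniformly random projection fails for a given $j$ with probability less than $1/N$ if $c_1$ is small. Choose orthonormal coordinates in which $\Pi(u,y)=u$.

Let $O_j$ be a ball about $z_j$ of constant radius at most $\ell/3$, on which $\nabla g_{i(j)}$ varies by at most $c_1/2$. Balls with the same label $i$ are disjoint and cover $E_i$. By the inverse function theorem, $\Pi g_{i(j)}$ is injective on $O_j$. Its inverse $\Psi_j$ is defined, with bounded $C^\alpha$ norm, on a ball $|u|\le c_2$ of constant radius, and $|\Pi g_{i(j)}|\ge c_2$ on $\partial O_j$. Write

$$g_{i(j)}(\Psi_j(u))=(u,\Gamma_j(u)),\qquad a_j(u)=(-1)^{i(j)}\rho(\Psi_j(u))\,|\det\nabla\Psi_j(u)|.$$

For every continuous $\phi$ supported within distance $\sqrt h$ of the origin,

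$$\int\phi\,d\sigma=\sum_j\int\phi(u,\Gamma_j(u))\,a_j(u)\,du.\tag{S3}$$

The Taylor polynomials $q_j$ of $\Gamma_j$ and $b_j$ of $a_j$ at $0$ satisfy

$$|\Gamma_j-q_j|\le Ch^\alpha,\qquad|a_j-b_j|\le Ch^{\alpha-1}\qquad\text{on }|u|\le2h.\tag{S4}$$

On this ball, $\Gamma_j$ and $q_j$ stay within $\Lambda h$ of $\Gamma_j(0)$, for a constant $\Lambda\ge1$. By the pigeonhole principle, there is $L\in\{4\Lambda,8\Lambda,\dots,4(N+1)\Lambda\}$ such that no $|\Gamma_j(0)|/h$ lies in $(L-2\Lambda,L+2\Lambda)$. Call $j$ *active* if $|\Gamma_j(0)|<Lh$. Over $|u|\le2h$, active sheets and their polynomial approximations lie in $|y|\le(L-\Lambda)h$. The other sheets lie in $|y|\ge(L+\Lambda)h$, where $f_x=0$.

**The local potential.** Apply Lemma A.1 to $f_x$ and the active pairs $(q_j,b_j)$, after dividing coordinates and function values by $h$. Scaling back gives a $C$-Lipschitz function $\tilde F$ that vanishes for $|u|\ge2h$, so that $|\tilde F|\le Ch$. Its traces $F_j(u)=\tilde F(u,q_j(u))$ are smooth at scale $h$, and

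$$\sum_{j\text{ active}}\int F_jb_j\,du\ge\sum_{j\text{ active}}\int f_x(u,q_j(u))\,b_j(u)\,du.$$

Let $F_x=\zeta(y)\tilde F$, where $\zeta$ is a $1/h$-Lipschitz cutoff equal to $1$ for $|y|\le(L-\Lambda)h$ and to $0$ for $|y|\ge Lh$. Then $F_x$ is $C$-Lipschitz and supported within distance $Ch<\sqrt h$ of the origin. By (S4), replacing $(q_j,b_j)$ with $(\Gamma_j,a_j)$ changes each integral above by at most $Ch^d(h^\alpha+h\cdot h^{\alpha-1})$. Thus (S3) gives

$$\int F_x\,d\sigma\ge\int f_x\,d\sigma-Ch^{\alpha+d}.\tag{S5}$$

Define

$$\varphi_{x,i}(z)=\sum_{j\text{ active},\ i(j)=i}\mathbf 1_{O_j}(z)\,F_j(\Pi\tilde g_i(z)).$$

Each summand vanishes unless $|\Pi g_i(z)|\le3h$, and in particular near $\partial O_j$. Hence $\varphi_{x,i}$ is smooth at scale $h$, and it vanishes unless $|g_i(z)|\le Ch$. On an active $O_j$ with label $i$, (S4) and the Lipschitz bounds give $|F_x\circ g_i-\varphi_{x,i}|\le Ch^\alpha$. At all other points of $\mathcal Z$, both functions vanish.

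**Summation.** Undo the changes of coordinates and set

$$F=f_h+\sum_xF_x,\qquad\varphi_i=f_h\circ\tilde g_i+\sum_x\varphi_{x,i}.$$

Near any point, at most $C$ terms of either sum are nonzero. Therefore $F$ is $C$-Lipschitz, $\varphi_i$ is smooth at scale $h$, and $|F\circ g_i-\varphi_i|\le Ch^\alpha$ on $\mathcal Z$. Summing (S5) over at most $Ch^{-d}$ lattice points gives $\int F\,d\sigma\ge\int f\,d\sigma-Ch^\alpha$. □

### A.4 Proof of Theorem 3.3

Suppose first that $g_1\in\mathcal I_B$, and let $e=M_h(Q_0)+M_h(Q_1)+h^\alpha$. Proposition 3.2 and Lemma 3.1 give

$$\begin{aligned}W_1(g_{0\sharp}P_Z,g_{1\sharp}P_Z)&\le\int(\varphi_0-\varphi_1)\,dP_Z+Ch^\alpha\\&\le\int\varphi_0\,dQ_0-\int\varphi_1\,dQ_1+Ce\\&\le\int F\,d(g_{0\sharp}Q_0-g_{1\sharp}Q_1)+Ce.\end{aligned}$$

Since $F$ is $C$-Lipschitz, this proves (4), also for the priors of Remark 4.3. For the uniform prior, the next lemma removes the restriction on $g_1$.

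**Lemma A.2.** *There are constants $c_3>0$ and $B'\ge B$ such that $g_0\in\mathcal I_B$, $g_1\in\mathcal H_B$, and $W_1(g_{0\sharp}P_Z,g_{1\sharp}P_Z)\le c_3$ imply $g_1\in\mathcal I_{B'}$.*

*Proof.* Otherwise, compactness of $\mathcal H_B$ in $C^1$ yields $g_0\in\mathcal I_B$ and $g_1\in\mathcal H_B$ with the same pushforward and with $\operatorname{rank}\nabla g_1(z_0)<d$ for some $z_0$. Fix $t\in(0,1)$. For small $s$, the map $g_1$ sends the ball of radius $s$ about $z_0$ to within $ts$ of a $(d-1)$-dimensional disc of radius $Cs$. This image is covered by $Ct^{1-d}$ balls of radius $2ts$. By (1), $cs^d\le Ct^{1-d}(ts)^d$, which is false for small $t$. □

Mollifying a Lipschitz function at scale $b\le1$ and applying Lemma 3.1 gives $W_1(Q,P_Z)\le2b+Cb^{1-d}M_h(Q)$, uniformly in $h$. Suppose that the expression in braces in (4) is below a sufficiently small constant. The triangle inequality then gives $W_1(g_{0\sharp}P_Z,g_{1\sharp}P_Z)\le c_3$, so the first case applies with $B'$ in place of $B$. Otherwise (4) holds because its left side is bounded. □

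### A.5 Proof of Theorem 4.1

Fix $g_0\in\mathcal G\cap\mathcal I_B$ and let $a=W_p(P_X,g_{0\sharp}P_Z)$. Let $Q^0_{Z|X}$ be an optimal encoder for (O) with $P_X$ in place of $\hat P^n_X$. Its aggregate $Q_Z^0$ on the sample is an average of $n$ independent measures with mean $P_Z$. Since $k_{h_n}\le h_n^{2-d}$, we have $\mathbb E\,M_{h_n}(Q_Z^0)^2\le h_n^{2-d}/n=r_n^2$. Consequently,

$$S:=L_n(g_0,Q^0_{Z|X})+r_n^p\qquad\text{satisfies}\qquad\mathbb ES\le a^p+2r_n^p.$$

Both $(g_0,Q^0_{Z|X})$ and $(\hat g,\hat Q_{Z|X})$ have loss at most $S$. Hence $g_{0\sharp}Q_Z^0$ and $\hat g_\sharp\hat Q_Z$ are within $S^{1/p}$ of $\hat P_X^n$ in $W_1$, and both aggregates have $M_{h_n}^2\le r_n^{2-p}S$. Theorem 3.3 gives

$$W_1(P_X,\hat g_\sharp P_Z)\le a+C\big\{S^{1/p}+(r_n^{2-p}S)^{1/2}+r_n\big\}.$$

For (a), take $g_0=g^\star$ and apply Jensen's inequality. For (b), the bounds $r_n\le S^{1/p}$ and $p\le2$ imply $(r_n^{2-p}S)^{1/2}\le S^{1/p}$. Apply Jensen's inequality and take the infimum over $g_0$. For (c), repeat the argument with $g_0=g^\star$ and $S=L_n(g^\star,Q^0_{Z|X})+L_n(\tilde g,\tilde Q_{Z|X})$. □

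### A.6 Proof of Proposition 4.2

Let $h=h_n$, and choose $N\ge ch^{-d}$ disjoint cubes $z_j+(0,h)^d$ in $\mathbb T^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ of small amplitude. For $\omega\in\{0,1\}^N$, set

$$\Psi_\omega(z)=z+h^\alpha\sum_j\omega_j\,\psi\Big(\frac{z-z_j}h\Big)e_1,$$

where $e_1$ is the first basis vector. These are diffeomorphisms uniformly close to the identity in $C^\alpha$. For $B$ large, the decoders $(\iota\circ\Psi_\omega^{-1},0)$ therefore belong to $\mathcal I_B$. They generate the images $P_\omega$, under the bi-Lipschitz map $(\iota,0)$, of the densities

$$\det\nabla\Psi_\omega(z)=1+h^{\alpha-1}\sum_j\omega_j\,(\partial_1\psi)\Big(\frac{z-z_j}h\Big).$$

Testing with the $C$-Lipschitz function $h\sum_j(\omega_j-\omega_j')(\partial_1\psi)((z-z_j)/h)$ shows that $W_1(P_\omega,P_{\omega'})\ge ch^{\alpha+d}\sum_j|\omega_j-\omega'_j|$. If $\omega$ and $\omega'$ differ in one coordinate, their $\chi^2$ divergence is at most $Ch^{2\alpha-2+d}=C/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $cNh^{\alpha+d}\ge cr_n$. □

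### A.7 Merging the Sheets Lowers the Transport Cost

Put $\varepsilon=n^{-1/d}$ and $\theta=\delta\varepsilon$ with $\delta\le1$. Write $X_i=g^\theta(Z_i)=(v_i,\theta\tau_i)$. By (2) and Markov's inequality, there is $A\ge1$, independent of $n$ and $\delta$, such that with probability at least $1-\eta/2$,

$$W_p(\hat P_X^n,P_X)\le A\varepsilon.\tag{S6}$$

**Lemma A.3.** *There are $\delta,c_0>0$ such that, for $n\ge\delta^{-d}$, the following holds with probability at least $1-\eta/2$. Let $\nu$ be any probability measure with $W_p(\hat P_X^n,\nu)\le2A\varepsilon$ that admits a coupling $Y\sim\nu$, $Z\sim P_Z$ satisfying $\mathbb P(|Y-g^\theta(Z)|>\delta\theta)\le\delta^2$. Then*

$$W_p^p(\hat P_X^n,\pi_\sharp\nu)\le W_p^p(\hat P_X^n,\nu)-c_0\delta^2\varepsilon^p.$$

*Proof.* We choose $K$ large and then $\delta$ small. Constants $C$ may depend on $A$, but not on $K$, $\delta$, or $n$. Let $V=\bar g(Z)$ and $T=\tau(Z)$. The variable $V$ has a bounded density on the compact manifold $\mathcal M=\iota(\mathbb T^d)$. The shift $z\mapsto z+e_1/2$ preserves $V$ and changes the sign of $T$, so

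$$|T|=1,\qquad\mathbb E[T\mid V]=0.\tag{S7}$$

**Near ties are rare.** Let $t_K=6p(K+3)^{p-1}$. For $v,v'\in\mathcal M$, define

$$\omega(v,v')=\sup_{s\in\mathbb R}\mathbb P\Big(|V-v|\le K\varepsilon,\ |V-v'|\le K\varepsilon,\ \big||V-v|^p-|V-v'|^p-s\big|\le t_K\delta\varepsilon^p\Big).$$

This is at most $C(K\varepsilon)^d$, and it vanishes if $|v-v'|>2K\varepsilon$. Suppose that $\kappa\varepsilon\le|v-v'|\le2K\varepsilon$ for a fixed $\kappa\in(0,1)$. Projection onto the tangent plane at $v$ moves the relevant points by at most $CK^2\varepsilon^2\le CK^2\delta\varepsilon$. For small $\delta$, rescaling by $\varepsilon$ therefore gives $\omega(v,v')\le C\varepsilon^d\Phi(C_K\delta)$, where $C_K$ depends on $K$ and

$$\Phi(t)=\sup_{\kappa/2\le|e|\le2K,\ s\in\mathbb R}\mathrm{Leb}\big\{u\in\mathbb R^d:|u|\le K,\ \big||u|^p-|u-e|^p-s\big|\le t\big\}.$$

The function $u\mapsto|u|^p-|u-e|^p$ is real-analytic and nonconstant on the connected set $\mathbb R^d\setminus\{0,e\}$, so its level sets are null. Only bounded $s$ matter, and compactness in $(e,s)$ shows that $\Phi(t)\to0$ as $t\downarrow0$. Since $n\varepsilon^d=1$,

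$$\mathbb E\sum_{i<j}\omega(v_i,v_j)\le CK^d\big(\kappa^d+\Phi(C_K\delta)\big).$$

Choose $\kappa$ and then $\delta$ small. By Markov's inequality, with probability at least $1-\eta/2$,

$$\sum_{i<j}\omega(v_i,v_j)\le K^{-p}.\tag{S8}$$

Fix a sample satisfying (S8). All remaining probabilities refer to couplings.

**The assignment ignores the sheet.** By the gluing lemma, construct $(J,Y,Z)$ so that $J$ is uniform on $\{1,\dots,n\}$, the pair $(X_J,Y)$ is optimal for $W_p(\hat P_X^n,\nu)$, and $(Y,Z)$ is the given coupling. By Kantorovich duality, there are numbers $w_1,\dots,w_n$ such that $J$ almost surely minimizes $i\mapsto|X_i-Y|^p-w_i$. Define

$$E_0=\{|Y-g^\theta(Z)|\le\delta\theta\},\qquad r=|v_J-V|/\varepsilon,\qquad r_*=\min_i|v_i-V|/\varepsilon.$$

The bound on $W_p(\hat P_X^n,\nu)$, a union bound, and $d\ge3$ give, respectively,

$$\mathbb E[r^p\mathbf 1_{E_0}]\le C,\qquad\mathbb P(r_*\le s)\le Cs^d,\qquad\mathbb E\,r_*^{-2}\le C.\tag{S9}$$

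Let $I$ be the first minimizer of $|v_i-V|^p-w_i$ among the indices with $|v_i-V|\le K\varepsilon$, when such indices exist. It is a function of $V$ alone. On $E_0$, the distances $|X_i-Y|$ and $|v_i-V|$ differ by at most $3\theta$. For the indices just considered, their $p$-th powers thus differ by at most $t_K\delta\varepsilon^p/2$. On $E_0\cap\{r\le K\}$, it follows that

$$0\le(|v_J-V|^p-w_J)-(|v_I-V|^p-w_I)\le t_K\delta\varepsilon^p.$$

By (S8), this occurs with $J\ne I$ with probability at most $K^{-p}$. Together with (S9), this shows that for small $\delta$ the event

$$E=E_0\cap\{\sqrt\delta\le r\le K,\ J=I\}$$

satisfies $\mathbb P(E^c)\le CK^{-p}$.

**The gain on $E$.** Write $Y=(Y',Y'')\in\mathbb R^{m-2}\times\mathbb R^2$, and put

$$G=\frac{|X_J-Y|^p-|X_J-\pi Y|^p}{\theta^2\varepsilon^{p-2}},\qquad G^*=\frac p2\Big(\frac{|v_I-V|}\varepsilon\Big)^{p-2}(1-2\tau_I\cdot T),$$

with $G^*=0$ when $I$ is undefined. Since $(X_J,\pi Y)$ couples $\hat P_X^n$ and $\pi_\sharp\nu$, it suffices to prove $\mathbb EG\ge c_0$.

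By the mean value theorem, the numerator of $G$ equals $\frac p2\xi^{p-2}(|Y''|^2-2\theta\tau_J\cdot Y'')$ for some $\xi$ between the two distances. On $E$, we have $\xi=\varepsilon r(1+O(\sqrt\delta))$ and $Y''=\theta(T+O(\delta))$. Hence $|G-G^*|\le C\sqrt\delta\,r^{p-2}$ on $E$. Since $r^{p-2}\le r^p+r_*^{-1}$, (S9) yields

$$\mathbb E[|G-G^*|\mathbf 1_E]\le C\sqrt\delta.$$

The term of $G^*$ that is linear in $T$ has mean zero by (S7). Therefore

$$\mathbb EG^*\ge\frac p2\,\mathbb E[r^{p-2}\mathbf 1_E]\ge2c_0.$$

Here $c_0>0$ does not depend on $K$ or $\delta$, provided $K$ is large. Indeed, (S9) gives a constant $s_0$ for which $E\cap\{1/s_0\le r\le s_0\}$ has probability at least $1/2$.

**The exceptional event.** With $R=|v_J-Y'|$, the numerator of $G$ is at least $R^p-(R^2+\theta^2)^{p/2}\ge-C\theta^2(R+\theta)^{p-2}$. The negative part of $G$ thus satisfies $G_-\le C((R+\theta)/\varepsilon)^{p-2}$.

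If $p\ge2$, use $\mathbb E(R/\varepsilon)^p\le C$, Hölder's inequality, and $|G^*|\le CK^{p-2}$ to obtain

$$\mathbb E[(G_-+|G^*|)\mathbf 1_{E^c}]\le C\,\mathbb P(E^c)^{2/p}+CK^{p-2}\,\mathbb P(E^c)\le CK^{-2}.$$

If $p<2$, then $|G^*|\le C(1+r_*^{-1})$. The same bound holds for $G_-$ on $E_0$, where $R+\theta\ge\varepsilon r_*$. Off $E_0$, an event of probability at most $\delta^2$, we have $G_-\le C/\delta$. The Cauchy–Schwarz inequality and (S9) give

$$\mathbb E[(G_-+|G^*|)\mathbf 1_{E^c}]\le CK^{-1/2}+C\delta.$$

In both cases $\mathbb EG\ge2c_0-C(K^{-1/2}+\sqrt\delta)$, which is at least $c_0$ for $K$ large and $\delta$ small. □

### A.8 Proofs of Theorem 4.4 and Corollary 4.5

Work on the event where (S6) and Lemma A.3 hold. Take $c<\min\{1,c_0\delta^2,\delta^4/\gamma\}$, and put $\nu=\hat g_\sharp\hat Q_Z$. Comparison with $g^\theta$ and its optimal encoder in (O) gives

$$W_p^p(\hat P_X^n,\nu)+\lambda D(\hat Q_Z,P_Z)\le L_n(\hat g,\hat Q_{Z|X})\le2A^p\varepsilon^p.\tag{S10}$$

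Suppose that $\nu$ admits a coupling as in Lemma A.3. Apply (O) to the decoder $\pi\circ\hat g\in\mathcal G$, with $\hat Q_Z$ in place of the prior. This gives an encoder with the same aggregate, and hence the same penalty, whose reconstruction cost is $W_p^p(\hat P_X^n,\pi_\sharp\nu)$. The loss decreases by at least $c_0\delta^2\varepsilon^p$, contradicting near-optimality.

Every coupling of $\nu$ and $P_X$ therefore moves mass more than $\delta^2$ over a distance more than $\delta\theta=\delta^2\varepsilon$. Let $\mathcal T$ be the transport distance for the metric $\min\{|x-y|,\varepsilon\}$, which is bounded by both $W_1$ and $\varepsilon\,\mathrm{TV}$. Then

$$\delta^4\varepsilon\le\mathcal T(\nu,P_X)\le\min\{\gamma W_1(\hat Q_Z,P_Z),\ \varepsilon\,\mathrm{TV}(\hat Q_Z,P_Z)\}+W_1(\hat g_\sharp P_Z,P_X),$$

which proves (5).

Both classes in Corollary 4.5 satisfy the assumptions of Theorem 4.4. Take $\eta=1/2$. If the penalty is exact, then $\hat g$ and its optimal encoder in (O) minimize (P), and this encoder has $\hat Q_Z=P_Z$. The lower bound follows from (5). Moreover, $\hat g$ minimizes $W_p(\hat P_X^n,g_\sharp P_Z)$ over $\mathcal G$. For every $g^\star\in\mathcal G$, the triangle inequality gives

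$$W_1(g^\star_\sharp P_Z,\hat g_\sharp P_Z)\le2W_p(\hat P_X^n,g^\star_\sharp P_Z),$$

and (2) yields the upper bound. Finally, for $D\in\{D_f,\sqrt{D_f},\mathrm{TV}\}$, (S10) gives $D(\hat Q_Z,P_Z)\le2A^p/(\lambda n^{p/d})\to0$. Hence $\mathrm{TV}(\hat Q_Z,P_Z)\to0$, and (5) again gives the lower bound. □
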